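# Minimax-Optimal Online Routing with Unpredictable Costs for Multi-LLM Serving

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that serves several large language models (LLMs) under hard budgets must pick a model for each query before knowing how good or how long the response will be. Existing guarantees assume that costs are predictable, small compared with the budgets, or light-tailed. We show that none of this is needed if the router may cut a response short, as a token cap does. For $n$ queries in random order, $K$ models, $M$ budgets and any class of $N$ routing policies, we give an algorithm that never exceeds a budget and has expected regret
$$O\Big(\sqrt{n\,(K\log N+M)}\Big)$$
against the best feasible mixture of policies. Costs are hidden, unbounded and arbitrary, and the sizes of the budgets do not enter the bound. The rate is optimal up to a constant factor for $N\ge K^3$. With one budget per model, it equals the rate of contextual bandits with no budgets at all. In contrast, the regret is $\Omega(n)$ without interruption and $\Omega(n^{2/3})$ with one fixed cap per model. Interruption also removes the budget term from the classical regret bound for bandits with knapsacks.

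## 1 Introduction

LLM services run on finite budgets, and routing each query to a suitable model is one of the main ways to stretch them. The bill for a call depends on the length of the response, which is unknown when the call is made. Response lengths are heavy-tailed, and one long generation can use up money meant for many later queries [5].

Wu and Silwal [1] formulate this task as an online packing problem in random order. Their router estimates scores and costs from nearest neighbors in a historical dataset and then applies learned dual prices. Their guarantee assumes that nearby queries have the same *realized* score and cost up to a factor $1\pm O(\delta)$. For right-or-wrong scores, this means that neighbors never disagree. Their experiments reach 31–43% of the true offline optimum, which suggests that the assumption is far from holding.

The natural alternative is to learn from the calls made, as in contextual bandits with knapsacks [3, 4]. That theory replaces predictability with smallness: no call may use more than a $1/B$ fraction of a budget. Its regret carries a factor $1+\mathrm{OPT}/B$, and a dependence on $B$ is unavoidable [2]. When a single call can be expensive, the guarantee is empty.

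Both approaches treat a call as indivisible. An LLM call, however, is paid for as it runs, and it can be stopped. We show that this feature removes the difficulty. Our router raises the price of a budget continuously *during* a call, and lets the call survive with probability equal to the ratio of the old price to the new one. The expected harm to the budget is then at most linear in the cost of the call, however large that cost is. A second random stopping rule does the same for the process of learning which policy is best.

Our contributions are as follows.

1. We give a router with **regret independent of costs and budgets**, under random or i.i.d. arrivals (Theorem 1), and a **matching lower bound** (Theorem 7).
2. We prove that interruptible **adversarial bandits with unbounded losses** have the same regret rate as bandits with bounded losses (Lemma 5).
3. We turn **any adversarial bandit algorithm into a budgeted router**, losing a logarithmic factor (Theorem 6).
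4. We prove that **interruption is necessary and fixed caps are not enough** (Theorem 8).
5. We derive an efficient **training-free nearest-neighbor router** that needs no historical labels, and a **budget-free bound for classical bandits with knapsacks** (Corollaries 9 and 10).

### 1.1 Background and Formal Problem Setup

**Budgeted Routing and Learning.** For i.i.d. arrivals and a general policy class, Agrawal, Devanur and Li [4], improving on [3], obtain regret $\tilde O\big((1+\mathrm{OPT}/B)\sqrt{Kn\log N}\big)$. Qin et al. [5] study routing with heavy-tailed costs. They forecast the tail and do not truncate responses. The closest work on interruption is by Cayci, Eryilmaz and Srikant [6] and by Sharoff, Mehta and Ganti [7]. They learn when to give up on a pull, with one time budget and no contexts, and their bounds depend on the instance. To our knowledge, it was not known that interruption makes the worst-case regret independent of costs and budgets. Appendix B covers further work and credits the techniques we use.

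**Problem Definition.** There are $n$ queries, $K$ actions and $M$ budgets, each normalized to $1$. A query consists of a visible context $z$ and, for each action, three hidden objects:

- a *length* $\ell\in[0,\infty)$;
- a *score* $d\in[0,1]$;
- a *cost curve* $g:[0,\infty)\to\mathbb R_+^M$ that is Lipschitz, coordinatewise nondecreasing, zero at $0$ and constant after $\ell$.

The router knows $n$. On seeing $z$, it skips the query or starts one action. It watches the cost accumulate and may stop at any point $\tau\in[0,\infty]$, paying $g(\tau)$. If $\ell\le\tau$, the call completes, and the router earns and observes $d$. Otherwise it earns nothing. Its total spending must never exceed any budget. We write $C_{alg}$ for its total score.

The setting of [1] is the case $K=M$ in which $\ell$ is the cost of calling model $i$, as a fraction of budget $i$, and $g(u)=\min(u,\ell)\,e_i$. We call this the *per-model setting*. There, $\tau$ is an ordinary token cap.

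We consider two arrival models. In the **random-order model**, an arbitrary unknown batch of $n$ queries arrives in uniformly random order. In the **i.i.d. model**, queries are drawn from an arbitrary unknown distribution.

A *policy* $\pi$ maps each context to "skip" or to an action $a_\pi$ and a cap $\tau_\pi\in[0,\infty]$. Thus policies may interrupt too. Let $d(\pi)$ and $g(\pi)$ be the score and cost of $\pi$ on a query, and let $\bar d(\pi)$ and $\bar g(\pi)$ be their means over the batch or distribution. We are given a class $\Pi$ of $N\ge2$ policies, one of which always skips. The benchmark is the standard one [3, 4]:
$$C_\Pi=\max\Big\{n\sum_\pi\mu_\pi\bar d(\pi)\ :\ \mu\text{ a distribution on }\Pi,\ \ n\sum_\pi\mu_\pi\bar g(\pi)\le\mathbf 1\Big\}.$$
The *regret* is $C_\Pi-\mathbb E\,C_{alg}$.

**We ask: what is the smallest regret that a router can guarantee when nothing is assumed about costs or budgets?**

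## 2 Methodology

The algorithm has two parts. A *guard* enforces the budgets and converts spending into a scalar charge (Section 2.1). A *learner* maximizes score minus charge and otherwise ignores the budgets (Section 2.2). We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. We assume $n>\max(M,2K\ln N)$, since otherwise skipping every query meets our main bound.

### 2.1 Guarding the Budgets by Random Interruption

**Prices.** Let $\epsilon=\sqrt{M/n}$ and $\rho=(1-\epsilon)/n$. The guard releases $\epsilon$ of each budget at the start, and a further $\rho$ before each query. The *slack* $s_i$ is the released but unspent part of budget $i$. In round $t$, after the release, put
$$\gamma_i=\frac1{s_i^2},\qquad p_i=\gamma_i+\frac2{s_i},\qquad \theta=\sqrt{\frac M{n-t+1}}.$$

**Charge and Survival.** For a call with cost curve $g$, define
$$X(u)=\sum_i\Big(\frac1{s_i-g_i(u)}-\frac1{s_i}\Big),\qquad
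G(u)=\underbrace{\prod_i\Big(1-\frac{g_i(u)}{s_i}\Big)_+^2}_{G_1(u)}\ \underbrace{\big(1-2\theta\,p\cdot g(u)\big)_+}_{G_2(u)}.\tag{1}$$
The guard draws $U$ uniformly from $(0,1)$ and stops the call at $\sigma=\inf\{u:G(u)\le U\}$, where $\inf\emptyset=\infty$. Thus $\Pr[\sigma\ge u]=G(u)$. For $u\le\sigma$ we have $g_i(u)\le(1-\sqrt U)s_i$, so the slack stays positive.

To see the purpose of $G_1$, take one budget. After spending $y$, the marginal charge is $(s-y)^{-2}$, while $G_1=(s-y)^2/s^2$. Their product is the constant $\gamma$. So the expected charge has no second-order term, and this is the term that forces small-cost assumptions in the usual analyses. The chance that $G_1$ cuts the call is at most $2y/s$, which explains the second term of $p$. The factor $G_2$ is needed only for random order.

What remains for the learner is a problem without budgets.

**Definition 1 (Charge game).** In each round, an adversary who knows the past fixes a context and a hidden triple $(\ell_a,X_a,d_a)$ for each action $a$. Here $\ell_a\in[0,\infty)$, $d_a\in[0,1]$, and $X_a$ is a nondecreasing Lipschitz function on $[0,\ell_a]$ with $X_a(0)=0$. The learner either skips, for payoff $0$, or runs one action while watching $X_a$. Stopping at $\tau$ has payoff
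$$d_a\mathbf 1[\ell_a\le\tau]-X_a(\ell_a\wedge\tau).$$
If $\ell_a\le\tau$, the run is *finished*, and the learner observes this fact and $d_a$. Let $v_t$ and $v_t(\pi)$ be the payoffs of the learner and of $\pi$ in round $t$. A learner has *regret $R$* if $\mathbb E\sum_tv_t\ge\mathbb E\sum_tv_t(\pi)-R$ for every adversary and every $\pi\in\Pi$.

The guard presents an action $(\ell,g,d)$ to the learner as the triple $\big(\ell\wedge\sigma,\ X,\ d\,\mathbf 1[\ell\le\sigma]\big)$, using the same $U$ for all actions. A call cut by the guard therefore counts as finished with score zero.

### 2.2 Online Routing from Interrupted Calls

We now describe a learner for the charge game. Set
$$\eta=\sqrt{\frac{\ln N}{50Kn}},\qquad \nu=10\eta,\qquad \kappa=1-K\nu>0.$$

**Choosing an Action and a Cap.** The learner keeps a distribution $w$ on $\Pi$. For the current context, let
$$P_a(u)=w\{\pi:a_\pi=a,\ \tau_\pi\ge u\},\qquad Q_a(u)=\max\{\kappa P_a(u),\nu\}.$$
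It draws an action and a cap $\tau\in[0,\infty]$ so that $\Pr[\text{action }a,\ \tau\ge u]=Q_a(u)$, and skips with the remaining probability. This is possible because each $Q_a$ is nonincreasing and left-continuous, and $\sum_aQ_a(0)\le1$.

**Giving Up.** For $u\le\ell_a$, define
$$h_a(u)=\frac\eta{Q_a(u)},\qquad H_a(u)=\int_0^uh_a\,dX_a,\qquad S_a(u)=\big(1-H_a(u)\big)_+^2.\tag{2}$$
The function $H_a$ is the importance-weighted charge so far. The learner draws another uniform $U'$ and also stops as soon as $S_a(u)\le U'$. Let $Y$ be the point where the run ends, for whatever reason. Then $H_a(Y)<1$.

**Updating the Weights.** Suppose that $a$ was played. The weight of each policy with $a_\pi=a$ is multiplied by
$$m(\pi)=\big(1-H_a(Y\wedge\tau_\pi)\big)\times
\begin{cases}\exp\!\big(h_a(\ell_a)\,[\,d_a+4h_a(\ell_a)\,]\big)&\text{if the run finished and }\tau_\pi\ge\ell_a,\\ 1&\text{otherwise.}\end{cases}\tag{3}$$
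All other policies have $m(\pi)=1$, as do all policies after a skip.

> **Algorithm 1: Routing with Random Caps**
>
> 1. Set $s_i\leftarrow\epsilon$ for all $i$, and let $w$ be uniform on $\Pi$.
> 2. For $t=1,\dots,n$:
>    1. Set $s_i\leftarrow s_i+\rho$ for all $i$, and observe the context.
>    2. Draw $(a,\tau)$ according to $Q$. If the draw is "skip", go to the next query.
>    3. Draw independent uniform $U,U'\in(0,1)$.
>    4. Run $a$ until it completes, or $u=\tau$, or $G(u)\le U$, or $S_a(u)\le U'$. Call this point $Y$.
>    5. Set $s\leftarrow s-g(Y)$, multiply the weights by (3), and normalize them.

In the per-model setting, $g(u)=u\,e_i$ until completion. All stopping points can then be computed before the call, and the algorithm only has to set one token cap.

## 3 Theoretical Guarantees

Our main theorem places no condition on costs, budgets or contexts.

**Theorem 1.** *In both arrival models, Algorithm 1 never exceeds a budget, and*
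$$\mathbb E\,C_{alg}\ \ge\ C_\Pi-15\sqrt{Kn\ln N}-18\sqrt{Mn}.$$

In the high-volume regime $C_\Pi=\Omega(n)$, the competitive ratio against $C_\Pi$ is therefore $1-O\big(\sqrt{(K\ln N+M)/n}\big)$.

The proof uses four lemmas, all proved in Appendix A. Let
$$\psi(x)=\int_0^x(1-y)_+\,dy\qquad(x\ge0).$$
This function is concave, nondecreasing and subadditive, and $\psi(x)\le x$.

The first lemma shows that the guard does little harm to any policy. The charge and the score lost to interruption are together paid for by a linear price, and even by a concave truncation of it.

**Lemma 2.** *For every query, slack vector and policy $\pi$,*
$$\mathbb E_U\,v(\pi)\ \ge\ d(\pi)-\frac1\theta\,\psi\big(\theta\,p\cdot g(\pi)\big)-2\theta.$$

In random order, the prices are correlated with the set of remaining queries. The remaining cost need not concentrate, since one query may carry all of it. The truncation $\psi$ resolves this for all prices at once.

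**Lemma 3.** *Let $c_1,\dots,c_n\ge0$ have mean $\bar c$, and let $\mathcal S$ be a uniformly random subset of $[n]$ of size $r\ge1$. Then*
$$\mathbb E\,\sup_{u\ge0}\ \sum_{j\in\mathcal S}\big(\psi(uc_j)-u\bar c\big)\le5.$$

Together, these two lemmas reduce budgeted routing to the charge game.

**Lemma 4.** *Combine the guard with any learner of regret $R$ in the charge game. In both arrival models, the resulting router never exceeds a budget, and $\mathbb E\,C_{alg}\ge C_\Pi-R-18\sqrt{Mn}$.*

The charges are unbounded, so standard bandit guarantees do not apply. Our last lemma shows that their scale does not matter.

**Lemma 5.** *The learner of Section 2.2 has regret at most $15\sqrt{Kn\ln N}$ in the charge game.*

Theorem 1 follows at once from Lemmas 4 and 5.

Lemma 4 also accepts other learners. This matters when $\Pi$ is too large to enumerate but has an efficient bandit algorithm.

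**Theorem 6.** *Suppose the policies in $\Pi$ use no caps. Let $\mathcal A$ be an algorithm for ordinary contextual bandits with rewards in $[0,1]$ and actions $[K]\cup\{\mathrm{skip}\}$. Suppose its expected regret to each fixed $\pi\in\Pi$ is at most $R$ against adaptive adversaries. Then there is a router that calls $\mathcal A$ once per query, never exceeds a budget, and in both arrival models has regret at most*
$$(1+\ln n)R+1+18\sqrt{Mn}.$$

## 4 Theoretical Evaluation

**Main Results.** The table compares Theorem 1 with what is possible under weaker forms of interruption.

| Interruption | Assumption on costs | Regret |
|---|---|---|
| None | At most $1/B$ per call | $\tilde O\big((1+C_\Pi/B)\sqrt{Kn\ln N}\big)$, i.i.d. [4] |
| None | None | $\Omega(n)$ |
| One fixed cap per action | None | $\Omega(n^{2/3})$ |
| **Caps chosen per query** | **None** | $\Theta\big(\min\{n,\sqrt{n(K\ln N+M)}\}\big)$ for $N\ge K^3$ |

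The gain is not confined to heavy tails. If equal-cost queries are spread over $M$ per-model budgets, then $C_\Pi/B$ is already of order $M$. The bound of [4] can be smaller than ours only when $M$ is much larger than $K\ln N$ and all costs are small.

**Theorem 7.** *Let $K\ge2$, $N\ge K^3$ and $M,n\ge1$. In each arrival model, every router has regret*
$$\Omega\Big(\min\big\{n,\sqrt{n(K\ln N+M)}\big\}\Big)$$
*on some instance with $|\Pi|\le N$. The term $K\ln N$ is necessary even when all costs are zero.*

So whenever $M=O(K\ln N)$, and in particular in the per-model setting, hard budgets with arbitrary hidden costs change the minimax regret by only a constant factor.

### 4.1 Ablations

Call a router *fixed-cap* if it has deterministic caps $\tau_a\in[0,\infty]$, which may depend on $n$, and cuts a call to $a$ exactly when it reaches $\tau_a$ or exhausts a budget. Its choice of actions may be adaptive and randomized.

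**Theorem 8.** *Consider the i.i.d. model with $K=2$, $M=1$ and $g(u)=u\wedge\ell$. Let $\Pi$ consist of skipping and the two constant uncapped policies.*

*(a) A router that cuts calls only when the budget is exhausted has worst-case regret at least $n/2$.*

*(b) Every fixed-cap router has worst-case regret $\Omega(n^{2/3})$.*

Thus the obvious approach, fixing a token limit and then running an existing budgeted algorithm, cannot attain the $\sqrt n$ rate.

### 4.2 Applications

**Arbitrarily Wrong Predictors.** Take any estimates $\hat d_i,\hat g_i$ of scores and costs. Let $\Pi$ consist of skipping and the rules $\arg\max_i(\hat d_i-\lambda_i\hat g_i)$ of [1], over all weights $\lambda_i$ representable with $b$ bits. Theorem 1 gives regret $O(M\sqrt{bn})$ against the best feasible mixture of these rules. Scores and feasibility are measured on the true outcomes, and the estimates need no accuracy.

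**Training-Free Routing.** Fix a deterministic nearest-neighbor index, exact or approximate, on $J$ stored points. It partitions the contexts into $J$ *cells*. Let $\Pi$ consist of all maps from cells to uncapped actions or "skip". Call the cells *$\delta$-homogeneous* if, within each cell and for each action, the scores agree up to a factor $1+\delta$, and so does each coordinate of the full cost $g(\ell)$. Let $C_{opt}$ be the benchmark of [1], the best feasible offline assignment of the batch.

**Corollary 9.** *In the per-model setting with this $\Pi$, Algorithm 1 can be run with one index lookup, $O(M)$ arithmetic operations and one cubic equation per query. Its regret is $O(\sqrt{nMJ\ln(M+1)})$. If the cells are $\delta$-homogeneous, then in random order*
$$\mathbb E\,C_{alg}\ge(1-2\delta)\,C_{opt}-O\big(\sqrt{nMJ\ln(M+1)}\big).$$
*In the i.i.d. model, it suffices that the conditional means of scores and costs given the context are $\delta$-homogeneous. In that case $C_{opt}$ stands for the best expected score of any randomized uncapped routing rule that meets the budgets in expectation.*

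This router needs no historical labels. Its last guarantee allows noisy right-or-wrong scores and costs of infinite variance.

**Bandits with Knapsacks.** Without contexts or interruption, the optimal regret is $\tilde\Theta\big(\sqrt{K\cdot\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\big)$ whenever this is below $\mathrm{OPT}$ [2]. Interruption removes the dependence on $B$, even when $n$ is far larger than the optimum.

**Corollary 10.** *Consider the i.i.d. model, and let $\Pi$ consist of skipping and the $K$ constant uncapped policies. Given a positive integer $V\ge C_\Pi$, there is a router with regret $O\big(\sqrt{(K\ln(K+1)+M)\,V}\big)$.*

## 5 Limitations & Conclusion

**Computation and Feedback.** For an unstructured class, Algorithm 1 keeps one weight per policy, and we do not give an oracle-efficient version. The recent oracle-efficient algorithm of [25] is stated for losses fixed in advance, whereas Theorem 6 needs adaptive ones. The budget guarantee holds on every run, but the score guarantee is in expectation. We assume that the scores of completed calls are observed and that a cut call is billed only for what it used. We report no experiments.

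**Conclusion.** When calls can be interrupted, the minimax regret of budgeted routing depends only on the numbers of queries, models, budgets and policies. Attaining it requires no cost predictor and no bound on response lengths. A suitably randomized token cap on each call takes their place.

## Appendix A. Theoretical Proofs

### A.1 Discussion of the Model

**Token caps implement continuous stopping.** In the per-model setting, round a cap $\tau$ down to a whole number of tokens, counting the end-of-response token. Do not start the call if $\tau$ does not cover the prompt. If the call does not complete, record its cost as $\tau$. The router then sees exactly the feedback of our model and spends no more.

**A policy benchmark is necessary.** Suppose that costs are zero and each query is answered correctly by one uniformly random model, independently of the context. The offline optimum is $n$, while every router earns at most $n/K$ in expectation. So the offline optimum cannot be approached without an assumption such as the one in Corollary 9.

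### A.2 Proof of Lemma 2

The claim is trivial if $\pi$ skips. Otherwise let $(\ell,g,d)$ describe its action and put $u^*=\ell\wedge\tau_\pi$, so that $g(u^*)=g(\pi)$. Its payoff is $d(\pi)\mathbf 1[\sigma\ge u^*]-X(u^*\wedge\sigma)$. Since $d(\pi)\le1$,
$$d(\pi)-\mathbb E_U v(\pi)\le1-G(u^*)+\int_0^{u^*}G\,dX,$$
where the integral is over the set on which $G>0$. By (1),
$$G_1\,dX\le\sum_i\frac{dg_i}{s_i^2},\qquad -dG_1\le\sum_i\frac{2\,dg_i}{s_i},\qquad -dG\le-G_2\,dG_1-dG_2.$$
Writing $x(u)=p\cdot g(u)$, we obtain
$$d(\pi)-\mathbb E_U v(\pi)\le\int_0^{u^*}G_2\,dx+1-G_2(u^*)=y-\theta y^2+2\theta y,$$
where $y=x(u^*)\wedge\frac1{2\theta}$. Since $2y-y^2/2\le2$, the right side is at most
$$y-\frac{\theta y^2}2+2\theta=\frac{\psi(\theta y)}\theta+2\theta.$$
The lemma follows because $\psi$ is nondecreasing and $y\le p\cdot g(\pi)$. ∎

### A.3 Proof of Lemma 3

We use Hoeffding's comparison theorem [17, Theorem 4]. It states that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

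Let $F(u)$ be the sum in the lemma. We may assume $\bar c>0$. Fix $\lambda>0$. By continuity, we can choose $u_0>0$ so that the numbers $x_j=u_0c_j$ and $b_j=x_j\wedge1$ satisfy
$$\frac rn\sum_{j=1}^nx_jb_j=\lambda.$$
The tangent to $\psi$ at $x_j$ gives $\psi(x)\le b_j^2/2+(1-b_j)x$ for all $x\ge0$. Hence, for every $u\ge0$,
$$F(u)\le\frac12\sum_{j\in\mathcal S}b_j^2+\frac u{u_0}A,\qquad\text{where}\quad A=\sum_{j\in\mathcal S}x_j(1-b_j)-ru_0\bar c.$$
So $\sup F>\lambda$ implies that $A>0$ or $\sum_{\mathcal S}b_j^2>2\lambda$.

*The first event.* We claim that
$$e^{x_j(1-b_j)}\le1+x_j-x_jb_j/2.$$
This is clear if $x_j\ge1$. For $x\le1$, put $y=x(1-x)$. Then $y^2e^y\le x^2e^{-2x}e^{x}\le x^2$, and so $e^y\le1+y+y^2e^y/2\le1+x-x^2/2$. The comparison theorem now gives
$$\Pr[A>0]\le\mathbb E\,e^A\le\Big(1+u_0\bar c-\frac\lambda{2r}\Big)^re^{-ru_0\bar c}\le e^{-\lambda/2}.$$

*The second event.* We have $2^{b_j^2}\le1+b_j^2\le1+x_jb_j$. The comparison theorem gives $\mathbb E\,2^{\sum_{\mathcal S}b_j^2}\le e^\lambda$. So this event has probability at most $(e/4)^\lambda\le e^{-\lambda/3}$.

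Integrating $e^{-\lambda/2}+e^{-\lambda/3}$ over $\lambda>0$ gives $5$. ∎

### A.4 Proof of Lemma 4

Let $s_t,\gamma_t,p_t$ be the vectors in round $t$ after the release. Let $s_t'$ be the slack at the end of that round, with $s_0'=\epsilon\mathbf 1$. Thus $s_t=s'_{t-1}+\rho\mathbf 1$.

**Feasibility.** The slack is always positive, and the total amount released from each budget is $\epsilon+n\rho=1$. So no budget is exceeded. Also $s_{t,i}\ge\rho$, so the prices are bounded and
$$\Gamma=\frac1n\,\mathbb E\sum_t\|\gamma_t\|_1$$
is finite.

**The charges collected.** The charge in round $t$ is $\sum_i(1/s'_{t,i}-1/s_{t,i})$. Moreover,
$$\frac1{s'_{t-1,i}}-\frac1{s_{t,i}}=\frac{\rho}{s'_{t-1,i}\,s_{t,i}}\ge\rho\gamma_{t,i}.$$
By telescoping, the total charge is at least $\rho\sum_t\|\gamma_t\|_1-M/\epsilon$. Score equals payoff plus charge, so
$$\mathbb E\,C_{alg}\ge\mathbb E\sum_tv_t+(1-\epsilon)\Gamma-\frac M\epsilon.\tag{4}$$

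**The payoff of a policy.** Fix $\pi$ with finite $\bar g(\pi)$. Fix a round $t$, and let $r=n-t+1$, so that $\theta=\sqrt{M/r}$.

In random order, the set $\mathcal S$ of queries that have not arrived before round $t$ is a uniformly random $r$-subset. Given $\mathcal S$ and the past, $p_t$ is fixed and the current query is uniform in $\mathcal S$. Write $g_{j,i}(\pi)$ for the cost of $\pi$ on query $j$ and budget $i$. By subadditivity, the conditional mean of $\psi(\theta p_t\cdot g(\pi))/\theta$ is at most
$$\frac1{r\theta}\sum_i\sum_{j\in\mathcal S}\psi\big(\theta p_{t,i}\,g_{j,i}(\pi)\big)\le p_t\cdot\bar g(\pi)+\frac1{r\theta}\sum_i\sup_{u\ge0}\sum_{j\in\mathcal S}\Big(\psi\big(u\,g_{j,i}(\pi)\big)-u\,\bar g_i(\pi)\Big).$$
By Lemma 3, the last term has expectation at most $5M/(r\theta)=5\sqrt{M/r}$. In the i.i.d. model, $\psi(x)\le x$ gives the same bound without the last term.

In both models, the score of $\pi$ in round $t$ has unconditional mean $\bar d(\pi)$. Lemma 2 and $\sum_{r\le n}7\sqrt{M/r}\le14\sqrt{Mn}$ therefore give
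$$\mathbb E\sum_tv_t(\pi)\ge n\bar d(\pi)-\mathbb E\sum_tp_t\cdot\bar g(\pi)-14\sqrt{Mn}.\tag{5}$$

**Combining the bounds.** Let $\mu$ attain $C_\Pi$, and let $\beta=(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. Average (5) over the mixture that follows $\mu$ with probability $\beta$ and always skips otherwise. Its mean cost per query is at most $\beta/n$ in each coordinate. Since $2/s\le\epsilon/s^2+1/\epsilon$, we have $\beta\|p_t\|_1\le(1-\epsilon)\|\gamma_t\|_1+M/\epsilon$.

The triples that the guard presents do not depend on the learner's draws in the current round. So the learner's regret bound applies, and
$$\mathbb E\sum_tv_t\ge\beta C_\Pi-(1-\epsilon)\Gamma-\frac M\epsilon-14\sqrt{Mn}-R.$$
Substituting into (4) cancels $\Gamma$. Since $C_\Pi\le n$, the regret is at most
$$2\epsilon n+\frac{2M}\epsilon+14\sqrt{Mn}+R=18\sqrt{Mn}+R.\qquad∎$$

### A.5 Proof of Lemma 5

Fix a round, and condition on the past and on the adversary's choices. We drop the subscript $a$ when the action is clear. The function $h$ is nondecreasing, with $\eta\le h\le1/10$. For $u\le\ell_a$,
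$$\Pr[a\text{ is played and }Y\ge u]=Q_a(u)S_a(u).\tag{6}$$
The run is finished exactly when $Y=\ell_a$.

**Step 1: the weight of one policy.** We show that every $\pi$ satisfies
$$\mathbb E\ln m(\pi)\ge\eta\,v(\pi).\tag{7}$$
If $\pi$ skips, both sides are zero. Otherwise consider its action and let $u^*=\ell\wedge\tau_\pi$. By (6), the first factor of (3) contributes
$$-\int_0^{u^*}\mathbf 1[H<1]\,QS\,\frac{h\,dX}{1-H}=-\eta\int_0^{u^*}(1-H)_+\,dX=-\eta X(u^*)+\eta\int_0^{u^*}(H\wedge1)\,dX$$
to $\mathbb E\ln m(\pi)$. If $\tau_\pi<\ell$, then $v(\pi)=-X(u^*)$, and (7) follows.

Suppose that $\tau_\pi\ge\ell$. Put $h_*=h(\ell)$, $H_*=H(\ell)\wedge1$ and $A=d+4h_*\le1.4$. Since $dX\ge dH/h_*$, the last integral is at least $H_*^2/(2h_*)$. The second factor of (3) contributes
$$Q(\ell)S(\ell)h_*A=\eta(1-H_*)^2A\ge\eta(1-2H_*)A.$$
Therefore
$$\frac1\eta\,\mathbb E\ln m(\pi)+X(\ell)\ \ge\ A+\frac{H_*^2}{2h_*}-2H_*A\ \ge\ A-2h_*A^2\ \ge\ d.$$
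The middle step minimizes over $H_*$, and the last uses $2A^2\le4$. This proves (7).

**Step 2: the total weight.** Let $W=\sum_\pi w(\pi)m(\pi)$, and let $v$ be the learner's payoff. We show that
$$\kappa\,\mathbb E\ln W\le\eta\,\mathbb E\,v+40K\eta^2.\tag{8}$$
After a skip, $W=1$ and $v=0$. Suppose that an action is played, and put $b=h(\ell)(d+4h(\ell))\le0.14$. Since the policies that use this action satisfy $\sum_\pi w(\pi)H(Y\wedge\tau_\pi)=\int_0^YPh\,dX$, we have
$$\ln W\le W-1\le-\int_0^YPh\,dX+\mathbf 1[\text{finished}]\,P(\ell)(e^b-1).$$
Here $e^b-1\le b+b^2\le h(\ell)(d+6h(\ell))$. Also $0\le\kappa Ph\le\eta$, and $\kappa Ph=\eta$ wherever $Q>\nu$. Hence
$$\kappa\ln W\le\eta v+\eta\int_0^Y\mathbf 1[Q=\nu]\,dX+6\eta\,h(\ell)\,\mathbf 1[\text{finished}].$$
By (6) and $\eta\,dX=Q\,dH$, the second term has expectation
$$\sum_a\int_0^{\ell_a}\mathbf 1[Q_a=\nu]\,Q_a^2S_a\,dH_a\le K\nu^2\int_0^1(1-y)^2dy=\frac{100}3K\eta^2.$$
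The third term has expectation $6\eta\sum_aQ_a(\ell_a)S_a(\ell_a)h_a(\ell_a)\le6K\eta^2$. This proves (8).

**Step 3: summing over rounds.** The learner's payoff lies in $[-1/\eta,1]$, because $H(Y)<1$. Each $\ln m(\pi)$ is bounded above, and the first display of Step 1 shows that its negative part has mean at most $1/2$. By concavity of the logarithm, $\ln W$ is integrable too.

The final weight of $\pi$ is at most $1$, so $\sum_t\ln m_t(\pi)-\ln N\le\sum_t\ln W_t$. With (7) and (8), this gives
$$\kappa\,\mathbb E\sum_tv_t(\pi)\le\mathbb E\sum_tv_t+\frac{\ln N}\eta+40K\eta n.$$
Since $v_t(\pi)\le1$, we have $\kappa v_t(\pi)\ge v_t(\pi)-10K\eta$. The regret is thus at most
$$\frac{\ln N}\eta+50K\eta n=2\sqrt{50Kn\ln N}\le15\sqrt{Kn\ln N}.\qquad∎$$

### A.6 Proofs of Theorems 1 and 6

Algorithm 1 is the guard combined with the learner of Section 2.2. So Theorem 1 is Lemma 4 with $R=15\sqrt{Kn\ln N}$.

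For Theorem 6, we may assume $n>M$, and we build a different learner. Let $L=\ln n$. In each round, draw $\zeta=(L-E)_+$, where $E$ is a standard exponential variable. Then $\Pr[\zeta\le y]=e^{y-L}$ for $0\le y\le L$. Run the action chosen by $\mathcal A$, and give up, counting no score, if the charge reaches $\zeta$.

Consider an action whose full charge is $x$. If $x\le L$, then
$$\mathbb E[x\wedge\zeta]+\Pr[\zeta\le x]=x-(e^{x-L}-e^{-L})+e^{x-L}=x+1/n.$$
The left side is constant for $x\ge L$, so it is at most $x+1/n$ for all $x$. Giving up at $\zeta$ therefore lowers the expected payoff of each action by at most $1/n$.

The resulting payoffs lie in $[-L,1]$. Rescale them to $[0,1]$ and feed them to $\mathcal A$. This learner has regret at most $(1+L)R+1$ in the charge game, and Lemma 4 completes the proof. ∎

### A.7 Proof of Theorem 7

It suffices to prove the two terms separately.

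**The term in $M$.** Let $m=M\wedge n$. Each query concerns one budget $i\le m$. In random order, $n_i\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$ queries concern budget $i$. In the i.i.d. model, $i$ is uniform and we put $n_i=n/m$.

Actions 1 and 2 have score $1$, and all others have score $0$. For each query, an independent hidden fair coin makes one of the two actions free. The other costs $2/n_i$ of budget $i$. The equal mixture of the two constant policies is feasible, so $C_\Pi=n$.

Let $Z_i$ count the queries of budget $i$ on which the router picks the costly action. For this count, treat a skip or a zero-score action as picking action 1. Then $Z_i$ is binomial, with mean $n_i/2$ and variance at least $n_i/4\ge1/4$. At most $n_i/2$ of these queries earn a score.

The fourth central moment of $Z_i$ is at most $7\operatorname{Var}(Z_i)^2$. Hölder's inequality then gives $\mathbb E(Z_i-n_i/2)_+=\frac12\mathbb E|Z_i-n_i/2|=\Omega(\sqrt{n_i})$. Summing over $i$ gives regret $\Omega(\sqrt{mn})$. In random order, some outcome of the coins gives a fixed batch with this regret.

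**The term in $K\ln N$.** We use the instance of Ito [18]; see also [19]. We include an argument because we need i.i.d. contexts that the router sees before it acts.

All lengths and costs are zero. Let $k=\lfloor K/2\rfloor$ and $L=\lfloor(N-1)/k\rfloor$, so that $L\ge\max\{7,K^2,N^{2/3}\}$. Put
$$\delta^2=\min\Big\{1,\frac{k\ln L}{40n}\Big\},\qquad T=\lfloor4n/k\rfloor.$$
The actions form $k$ pairs $(c,\pm1)$, and a leftover action scores $0$. A context consists of independent uniform signs $x_{c,e}$ for $c\in[k]$ and $e\in[L]$. Policy $(c,e)$ plays $(c,x_{c,e})$. Each pair has a hidden sign $y_c$, and only the action $(c,y_c)$ of that pair scores $1$.

Under $\mathbb P_0$, the signs $y_c$ are uniform and independent of everything else. Under $\mathbb P_{c,e}$, the single sign $y_c$ instead equals $x_{c,e}$ with probability $(1+\delta)/2$. Then $C_\Pi=n(1+\delta)/2$. Playing $(c,\pm1)$ has conditional mean score $(1\pm\delta x_{c,e})/2$, and any other choice has mean at most $1/2$. We average over $(c,e)$ and bound the router's gain above $n/2$.

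Call the first $T$ plays of each pair *early*. Let $\Lambda_t(c,e)$ be the product of $1+\delta y_cx_{c,e}$ over the early plays of pair $c$ before round $t$. As long as pair $c$ has been played at most $T$ times, this is the likelihood ratio of the history under $\mathbb P_{c,e}$ relative to $\mathbb P_0$. Each factor has conditional second moment $1+\delta^2$, so
$$\mathbb E_0\Lambda_t(c,e)^2\le(1+\delta^2)^T\le L^{0.1}.$$
Define $Z_{t,c}=\frac1L\sum_e\Lambda_t(c,e)\,x_{c,e}$, using the signs of round $t$. These signs are independent of the past, so $\mathbb E_0Z_{t,c}^2\le L^{-0.9}$.

By a change of measure, the average gain from early plays is at most
$$\frac\delta2\cdot\frac1k\sum_{c,t}\mathbb E_0|Z_{t,c}|\le\frac{\delta n}2L^{-0.45}\le0.42\,\frac{\delta n}2.$$

For the remaining plays, let $\bar\Lambda_c=\frac1L\sum_e\Lambda_{n+1}(c,e)$. This is the endpoint of a $\mathbb P_0$-martingale that starts at $1$ and has increments of size at most $\delta|Z_{t,c}|$. Since $k\le\sqrt L$,
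$$\mathbb E_0(\bar\Lambda_c-1)^2\le n\delta^2L^{-0.9}\le\frac{\ln L}{40L^{0.4}}\le\frac1{40}.$$
Let $D_c$ be the event that pair $c$ is chosen a $(T+1)$-th time. At most $n/(T+1)\le k/4$ of these events occur. Hence
$$\frac1{kL}\sum_{c,e}\mathbb P_{c,e}(D_c)=\frac1k\sum_c\mathbb E_0[\bar\Lambda_c\mathbf 1_{D_c}]\le\frac14+\frac1{\sqrt{40}}\le0.41.$$
These plays therefore gain at most $0.41\,\delta n/2$ on average.

Some $(c,e)$ thus gives regret at least $0.17\,\delta n/2=\Omega(\min\{n,\sqrt{Kn\ln N}\})$. An i.i.d. sample is a random batch in uniformly random order, and the benchmark of that batch is at least the score of policy $(c,e)$. So the bound holds in random order too. ∎

### A.8 Proof of Theorem 8

All contexts are identical, and all scores are $1$ unless stated otherwise.

**(a)** One action has length $1/n$ and the other has length $2$, so $C_\Pi=n$. For one of the two labelings, the router's first call goes to the cheap action with probability at most $1/2$. If that call goes to the expensive action, it exhausts the budget and the total score is zero.

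**(b)** Let $n$ be large, and put $q=n^{-1/3}$ and $\delta=q/8$. A call is *short*, of length $1/(2n)$, or *long*, of length $b=(1+1/q)/(2n)$. A *good* action is long with probability $q$, so its mean length is $1/n$. A *bad* action is long with probability $q(1+\delta)$, so its mean length is $(1+\delta/2)/n$. If there is a good action, then $C_\Pi=n$.

Suppose that $\tau_a<b$ for some $a$. Make $a$ good and give the other action score $0$. Every long call is cut, so the regret is at least $qn=n^{2/3}$.

Otherwise the caps never bind. In instance $a\in\{1,2\}$, let action $a$ be good and the other bad. Let $T_a$ count the calls to $a$ that start with positive remaining budget, and let $T=T_1+T_2$. The score is at most $T$. Only the last of these calls can be cut, so their full lengths sum to at most $1+b$. Taking expectations gives $\mathbb E\,T+\frac\delta2\mathbb E\,T_{\rm bad}\le n+nb$. Hence
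$$\text{regret}\ \ge\ n-\mathbb E\,T\ \ge\ \frac\delta2\,\mathbb E\,T_{\rm bad}-n^{1/3}.\tag{9}$$

The KL divergence between the two instances is at most $2q\delta^2$ per call, and so at most $1/32$ in total. By Pinsker's inequality, their total variation distance is at most $1/8$. Therefore
$$\mathbb E_1T_2+\mathbb E_2T_1\ge\mathbb E_1T-n/8.$$
If $\mathbb E_1T<7n/8$, the regret in instance 1 exceeds $n/8$. Otherwise one instance has $\mathbb E\,T_{\rm bad}\ge3n/8$, and (9) is $\Omega(n^{2/3})$. ∎

### A.9 Proof of Corollary 9

Here $\ln N=J\ln(M+1)$, so Theorem 1 gives the regret bound.

The multiplier (3) depends on $\pi$ only through its choice in the current cell. So $w$ remains a product of $J$ distributions on $M+1$ choices, and only one of them changes per query. Each $Q_a$ is constant in $u$. The learner's stopping point therefore has a closed form, and the guard's solves the cubic equation $G(u)=U$.

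For the comparison with $C_{opt}$, let $x_{ca}$ be the fraction of the queries in cell $c$ that the optimum assigns to action $a$. Consider the mixture that, independently for each cell, picks $a$ with probability $x_{ca}/(1+\delta)$ and otherwise skips. For each action, the average cost in a cell is at most $1+\delta$ times the cost of any of its queries. So the mixture is feasible. The average score is at least $1/(1+\delta)$ times the score of any of its queries. Thus
$$C_\Pi\ge\frac{C_{opt}}{(1+\delta)^2}\ge(1-2\delta)\,C_{opt}.$$
In the i.i.d. model, let $x_{ca}$ be the conditional probability that the competing rule picks $a$ in cell $c$, and apply the same argument to the conditional means. ∎

### A.10 Proof of Corollary 10

We build a new i.i.d. instance with $V$ queries and one extra budget, which counts original queries. The *composite action* $a$ repeats the following step: pay $1/n$ from the extra budget at a constant rate, then run $a$ on a fresh original query. It completes once the scores collected sum to at least $1$, and its score is half of that sum.

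If $\bar d(a)=0$, we instead define it to end with score $0$ after $n+1$ steps. The extra budget prevents the router from reaching that point, so it need not know which case applies.

If $\bar d(a)>0$, the number of steps has a finite mean $t_a$. By Wald's identity, the composite action has mean score $t_a\bar d(a)/2$ and mean cost $t_a\cdot(\bar g(a),1/n)$. In particular, $t_a\bar d(a)\ge1$.

Let $\mu$ attain $C_\Pi$, with no weight on actions of mean score zero. Put $\mu'_a=n\mu_a/(Vt_a)$. Then
$$\sum_a\mu'_a\le\frac nV\sum_a\mu_a\bar d(a)\le1.$$
Give the remaining weight to skipping. The mixture $\mu'$ meets all $M+1$ budgets of the new instance and has value $C_\Pi/2$.

Run Algorithm 1 on the new instance. It uses at most $n$ original queries, and its original score is at least twice its composite score. By Theorem 1, the regret is at most
$$30\sqrt{KV\ln(K+1)}+36\sqrt{(M+1)V}.\qquad∎$$

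## Appendix B. Extended Related Work

**Online Packing and Knapsacks.** The analysis in [1] follows the one-time dual learning of Devanur and Hayes [26]. Optimal random-order ratios are known when costs are small and visible before each decision [24]. Regression-based algorithms for contextual bandits with knapsacks also assume bounded costs [20]. Cayci, Eryilmaz and Srikant [8] allow unbounded costs for one budget, under a moment condition. For stochastic knapsack with cancellation and known distributions, Gupta et al. [23] give constant-factor approximations.

**Unbounded Losses.** Scale-free bandit algorithms [21, 22] need not know the size of the losses, but their regret grows with it. Lemma 5 avoids this because the learner can stop paying, at the price of a bounded score.

**Origins of the Techniques.**

- Splitting the problem into a learner and a price-setter is the Lagrangian approach of [12].
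- The barrier $1/s$ is familiar from [13], and prices that rise quickly enough to prevent exhaustion appear in [14].
- Our learner builds on EXP4 [9], the optimistic bonus of EXP4.P [10] and the linear update of Prod [11].
- The cap in Theorem 6 is a variant of the randomized ski-rental distribution [15].
- The role of $\psi$ in Lemma 3 resembles that of Catoni's influence function [16].
- The two-action instance in Theorem 8(b) adapts the lower bound of [2].

The new ingredients are the survival probabilities (1) and (2). They are matched to the barrier and to the weight update so that the tokens saved by interruption pay for the second-order terms of both.
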